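# Sharp Stability Exponents for Robust Benson Efficient Solutions of Uncertain Vector Optimization Problems at Almost Every Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how robust Benson efficient solution sets react to perturbations when the free disposal set is translated by a scalar tolerance along an interior direction of the ordering cone. For a compact feasible set, a bounded continuous objective and a free disposal set bounded below, we characterize the tolerances at which the solution map is Hausdorff continuous in the objective and the tolerance. At most countably many are excluded. This corrects a theorem of Anh, Thuy and Zhao and dispenses with its compact base and convexlikeness assumptions. We then determine the rate of continuity. For a bounded feasible set in dimension $n$ and an arbitrary objective, almost every tolerance is Hölder stable with every exponent below $1/n$, and an integral test describes exactly which moduli can be guaranteed. For bounded convex problems with $m$ criteria, a Lipschitz nominal objective and a free disposal set bounded below, the critical exponent at almost every tolerance is $1$ if $m\le3$ or $n\le2$, and $1/n$ otherwise. For $m\le3$, the Lipschitz estimate holds in every normed decision space.

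**Keywords** Uncertain vector optimization · Robust Benson efficient solution · Free disposal set · Hölder stability · Well-posedness · Critical value

**Mathematics Subject Classification** 49K40 · 90C29 · 90C31

## 1 Introduction

Proper efficiency discards those efficient decisions whose trade-offs are unbounded, and the notion of Benson [5] is one of its standard forms. To allow for tolerances, the ordering cone is often replaced by an improvement set [7] or, more generally, by a free disposal set [10]. The stability of the resulting solutions has been studied by several authors. Han and Zhao [12] treated optimal points with respect to improvement sets. Zhou et al. [22] obtained semicontinuity results for vector equilibrium problems with free disposal sets, and Peng et al. [15] recently examined stability and well-posedness in parametric set optimization.

Robust optimization [4] deals with data that are known only to lie in an uncertainty set. Wang et al. [19] gave optimality conditions for robust Benson efficient solutions, and Anh, Thuy and Zhao [1] extended these solutions to free disposal sets. The main stability theorem of [1], Theorem 4.3, states that the solution map is lower semicontinuous and Hausdorff upper semicontinuous. It assumes a solid cone $K$ with a compact base, compact and continuous data, two generalized convexity conditions, and a free disposal set $d_0+K$ with $d_0\in\operatorname{int}K$. No rate is given. Moreover, the proof needs a Slater-type condition that the hypotheses do not imply, and Example 3.1 below shows that both conclusions can fail without it.

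Rates are known in related settings. Approximate solutions of convex scalar problems are Lipschitz stable by a theorem of Attouch and Wets [2], and Royset [17] developed distance estimates for nonconvex problems. Hà and Hoàng [11] studied the levels at which a polynomial has a Hölderian error bound. The robust problem has a particular difficulty: even for convex data, its solution sets are essentially sublevel sets of a nonconvex function. Some tolerances are therefore unstable, and the natural question is what holds at the others. To our knowledge, this question has not been answered.

We replace the free disposal set $D$ by $D+te$, where $e\in\operatorname{int}K$ and $t\in\mathbb R$. Let $\omega(t,\delta)$ be the largest Hausdorff displacement of the solution set under perturbations of size $\delta$ of the objective and of $t$. The feasible set is always bounded, and $n$ and $m$ denote the dimensions of the decision and objective spaces. We prove the following.

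1. For a compact feasible set, a bounded continuous objective and $D$ bounded below, $\omega(t,\delta)\to0$ exactly when $t$ is not a local minimum value of a gap function (Theorem 3.1). This yields the conclusion of [1, Theorem 4.3] under the missing Slater-type condition, with no compact base and no convexlikeness (Corollary 3.1).
2. For $n<\infty$ and a positive nondecreasing function $h$, every problem satisfies $\omega(t,\delta)=O(h(\delta))$ for almost every $t$ if and only if $\int_0^1h(\delta)^{-n}d\delta<\infty$ (Theorems 4.1 and 5.2).
3. Consider convex problems, in the sense of $(\mathcal H4)$ below, with a bounded objective and $D$ bounded below. If $m\le3$, then $\omega(t,\delta)=O(\delta)$ outside a compact null set of tolerances, in any normed decision space. The same holds if $n\le2$, $m<\infty$ and the nominal objective is Lipschitz (Theorem 4.2).
4. For all $n\ge3$ and $m\ge4$, there is a jointly convex Lipschitz problem for which no exponent above $1/n$ is valid at any $t\in\,]0,1[$ (Theorem 5.1).

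Thus, in the worst case, convexity improves the exponent to $1$ for three criteria and does not improve it at all for four.

Several tools are classical. The gap function is a Gerstewitz-type functional [9], and the link between sublevel maps and local minima goes back to Zang and Avriel [21]. Item 3 uses the parametrization of Minty [13], a borderline Sard argument of the kind found in Bates [3], and the convex error bound argument of Robinson [16]. Its closest relatives are the planar Morse–Sard theorems of Pavlica and Zajíček [14] and of Bourgain et al. [6], and Ferry's study of distance functions [8]. Item 4 starts from Whitney's idea [20] of a Cantor set of critical points. Here these points must also be local minimizers on balls of almost maximal radius in $\mathbb R^n$, although only three variables are available for nonconvexity.

Section 2 fixes the notation and collects auxiliary facts. Section 3 treats semicontinuity and well-posedness. The Hölder and Lipschitz estimates are proved in Sect. 4, and their sharpness in Sect. 5. Section 6 concludes the paper.

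## 2 Preliminaries

Let $\mathbb X$ and $\mathbb Y\ne\{0\}$ be real normed spaces, and let $K\subset\mathbb Y$ be a closed convex pointed cone with nonempty interior and dual cone $K^*$. We write $y\le y'$ if $y'-y\in K$, and we fix $e\in\operatorname{int}K$. The set $\Lambda:=\{\tau\in K^*:\tau(e)=1\}$ is nonempty, convex and weak\* compact. Put

$$\chi(y):=\max_{\tau\in\Lambda}\tau(y)=\min\{s\in\mathbb R:y\le se\},\qquad |y|_e:=\max\{\chi(y),\chi(-y)\}.$$

Then $|\cdot|_e$ is a norm, dominated by a multiple of the norm of $\mathbb Y$. For $U,V\subseteq\mathbb X$, let

$$\operatorname{ex}(U,V):=\sup_{x\in U}\operatorname{dist}(x,V),\qquad H(U,V):=\max\{\operatorname{ex}(U,V),\operatorname{ex}(V,U)\},$$

where $\operatorname{ex}(\emptyset,V)=0$ and $\operatorname{dist}(x,\emptyset)=+\infty$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Lebesgue outer measure of a set.

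Throughout, $\Omega\subset\mathbb X$ is nonempty and bounded, $\Theta$ is a set of scenarios, $\theta_0\in\Theta$, and $\emptyset\ne\Sigma\subseteq\Omega\times\Theta$. The set $D\subseteq\mathbb Y$ is a nonempty free disposal set, that is, $D+K=D$. For $\zeta:\Omega\times\Theta\to\mathbb Y$, we consider

$$(\mathrm{UVOP})\qquad\min_{(x,\theta)\in\Sigma}\zeta(x,\theta),$$

and call $f:=\zeta(\cdot,\theta_0)$ the nominal objective. The choices $\Sigma=\Omega\times\Theta$ and $\Sigma=\{(x,\theta):\eta(x,\theta)\in-C\}$ give the unconstrained and constrained problems of [1].

**Definition 2.1** (cf. [1, Definitions 3.1 and 3.2]) The set of *robust Benson efficient solutions at the tolerance* $t\in\mathbb R$ is

$$B_\zeta(t):=\{x\in\Omega:\operatorname{clcone}(\zeta(\Sigma)-f(x)+D+te)\cap(-K)=\{0\}\}.$$

For maps $\xi,\zeta:\Omega\times\Theta\to\mathbb Y$, put $\|\xi-\zeta\|_e:=\sup_{\Omega\times\Theta}|\xi-\zeta|_e$.

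**Definition 2.2** The *stability modulus* of (UVOP) at $t$ is

$$\omega_\zeta(t,\delta):=\sup\{H(B_\xi(s),B_\zeta(t)):2\|\xi-\zeta\|_e+|s-t|\le\delta\},$$

where $\xi$ runs over all maps $\Omega\times\Theta\to\mathbb Y$ and $s$ over $\mathbb R$. The tolerance $t$ is *stable* if $\omega_\zeta(t,\delta)\to0$ as $\delta\downarrow0$.

We omit the index $\zeta$ when it is clear.

**Lemma 2.1** *If $s+2\|\xi-\zeta\|_e\le t$, then $B_\xi(s)\subseteq B_\zeta(t)$. Moreover,*

$$\omega(t,\delta)=\max\{\operatorname{ex}(B(t+\delta),B(t)),\operatorname{ex}(B(t),B(t-\delta))\}\le\operatorname{ex}(B(t+\delta),B(t-\delta))\le2\omega(t,\delta).\tag{1}$$

*Proof* For $x\in\Omega$ and $(x',\theta)\in\Sigma$, we have

$$\zeta(x',\theta)-\zeta(x,\theta_0)+te\ge\xi(x',\theta)-\xi(x,\theta_0)+se.$$

Since $D+K=D$, the cone that defines $B_\zeta(t)$ at $x$ lies in the cone that defines $B_\xi(s)$ at $x$. This proves the inclusion.

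It follows that $B_\zeta(t-\delta)\subseteq B_\xi(s)\subseteq B_\zeta(t+\delta)$ for every pair $(\xi,s)$ in Definition 2.2. The pairs $(\zeta,t\pm\delta)$ give the two extreme sets, so the equality in (1) holds. The inequalities follow from monotonicity and the triangle inequality. □

**Remark 2.1** Let $(\zeta_\gamma)_{\gamma\in\Gamma}$ be a family of objectives with $\|\zeta_\gamma-\zeta_{\gamma_0}\|_e\to0$ as $\gamma\to\gamma_0$. This holds when $\Omega\times\Theta$ is compact and the family is jointly continuous, as in [1].

If $t$ is stable for $\zeta_{\gamma_0}$, then $\gamma\mapsto B_{\zeta_\gamma}(t)$ is Hausdorff continuous at $\gamma_0$. In particular, it is lower semicontinuous and Hausdorff upper semicontinuous there. The $\varepsilon$-solutions of [1, Definition 5.1] in a direction $k_0\in K$ lie between $B_{\zeta_\gamma}(t)$ and $B_{\zeta_\gamma}(t+\varepsilon|k_0|_e)$. Hence stability and $B_{\zeta_{\gamma_0}}(t)\ne\emptyset$ also give Hausdorff well-posedness at $\gamma_0$ in the sense of [1, Definition 5.2].

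Finally, if $D=e+K$, then $B_\zeta(s)=B_{\zeta/(1+s)}(0)$ for $s>-1$. In the setting of [1], a change of tolerance is therefore itself a perturbation of the objective.

**Lemma 2.2** [18] *Let $U,V$ be nonempty compact convex subsets of topological vector spaces. If $F:U\times V\to\mathbb R$ is continuous and quasiconvex in the first variable, and continuous and quasiconcave in the second, then $\min_U\max_VF=\max_V\min_UF$.*

The next lemma is the borderline planar case of Sard's theorem (cf. [3]). We prove it in the form that we need.

**Lemma 2.3** *Let $Z\subseteq\mathbb R^2$ and let $F:Z\to\mathbb R$ satisfy $|F(z)-F(z')|\le|z-z'|^2$ for all $z,z'\in Z$. Then $|F(Z)|=0$.*

*Proof* Extending $F$ by continuity and splitting its domain, we may assume that $Z$ is compact. Suppose that $E\subseteq Z$, $\rho>0$, and $|F(z)-F(z')|\le\kappa|z-z'|^2$ for all $z,z'\in E$ with $|z-z'|\le\rho$. Covering $E$ by small squares gives

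$$|F(E)|\le2\kappa|E|.\tag{2}$$

In particular, the points of $Z$ that are not density points have a null image.

Let $z$ be a density point and $\nu\in\mathbb N$. If $z'\in Z\setminus\{z\}$ is close enough to $z$, then $Z$ meets each disc of radius $|z'-z|/\nu$ centered at $z+i(z'-z)/\nu$, $1\le i<\nu$. So $z$ and $z'$ are joined in $Z$ by $\nu$ steps of length at most $3|z'-z|/\nu$, and $|F(z)-F(z')|\le9|z-z'|^2/\nu$.

The density points thus form an increasing union of a sequence of sets that satisfy (2) with $\kappa=9/\nu$. Outer measure is continuous along increasing sequences, so their image has outer measure at most $18|Z|/\nu$. Let $\nu\to\infty$. □

## 3 Semicontinuity Conditions for Robust Benson Efficient Solution Maps

Each result will say which of the following assumptions it uses.

$(\mathcal H1)$ $\zeta$ is bounded, and $D\subseteq d+K$ for some $d\in\mathbb Y$.

$(\mathcal H2)$ $\Omega$ is compact and $f$ is continuous.

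$(\mathcal H3)$ $\Omega$ is convex and $f$ is naturally $K$-quasiconvex: for $x,z\in\Omega$ and $\lambda\in\,]0,1[$, there is $\mu\in\,]0,1[$ with $f((1-\lambda)x+\lambda z)\le(1-\mu)f(x)+\mu f(z)$.

$(\mathcal H4)$ $\Omega$ is convex, $f$ is $K$-convex (one can take $\mu=\lambda$ above), and $\zeta(\Sigma)+D$ is convex.

Assumption $(\mathcal H4)$ holds, for instance, if $\Omega,\Theta,\Sigma,D$ are convex and $\zeta$ is $K$-convex.

Under $(\mathcal H1)$, put $Q:=\zeta(\Sigma)+D$ and

$$g(y):=\sup\{s\in\mathbb R:y-se\in Q\},\qquad\varphi:=g\circ f.$$

We call $\varphi$ the *gap function*. Since $Q+K=Q$ and $Q$ lies in a translate of $K$, the function $g$ is finite and nondecreasing, and $g(y+se)=g(y)+s$. Hence

$$g(y')\le g(y)+\chi(y'-y)\quad\text{for all }y,y'\in\mathbb Y,\tag{3}$$

so $g$ is Lipschitz. If $Q$ is convex, then $g$ is concave.

**Lemma 3.1** *Under $(\mathcal H1)$, we have $\{\varphi<t\}\subseteq B(t)\subseteq\{\varphi\le t\}$ for every $t$.*

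*Proof* Let $x\in\Omega$ and $Z:=Q-f(x)+te$. If $\varphi(x)>t$, then $Z$ contains a negative multiple of $e$, so $x\notin B(t)$.

Suppose that $c:=t-\varphi(x)>0$. For $z\in Z$, the inequality $z\le\chi(z)e$ gives $f(x)-(t-\chi(z))e\in Q$, so $\chi(z)\ge c$. Let $\lambda_iz_i\to y\in-K$ with $\lambda_i\ge0$ and $z_i\in Z$. Then $c\lambda_i\le\chi(\lambda_iz_i)\to\chi(y)\le0$, so $\lambda_i\to0$. Choose $d'$ with $Z\subseteq d'+K$. Then $y=\lim\lambda_i(z_i-d')\in K$. As $K$ is pointed, $y=0$, and therefore $x\in B(t)$. □

**Theorem 3.1** *Assume $(\mathcal H1)$ and $(\mathcal H2)$. A tolerance $t$ is stable if and only if it is not the value of $\varphi$ at a local minimizer of $\varphi$ on $\Omega$. At most countably many tolerances are unstable, and $B(t)\ne\emptyset$ for $t>\min\varphi$.*

*Proof* Suppose that $\varphi(x)=t$ and $\varphi\ge t$ at all points of $\Omega$ within distance $r>0$ of $x$. By Lemma 3.1, $x\in B(t+\delta)$ and $\operatorname{dist}(x,B(t-\delta))\ge r$ for all $\delta>0$. By (1), $t$ is unstable.

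Conversely, let $t$ be unstable. By (1), there are $r>0$ and $x_i\in B(t+1/i)$ with $\operatorname{dist}(x_i,B(t-1/i))>2r$. Passing to a subsequence, we may assume that $x_i\to x$, and then $\varphi(x)\le t$. A point $z\in\Omega$ with $\varphi(z)<t$ belongs to $B(t-1/i)$ for large $i$, so $\|z-x\|\ge2r$. Hence $x$ is a local minimizer with value $t$.

Each local minimum value is the infimum of $\varphi$ on a member of a fixed countable base of $\Omega$, which gives countability. The last assertion follows from Lemma 3.1. □

**Corollary 3.1** *Assume $(\mathcal H1)$–$(\mathcal H3)$ and*

$$\min_{x\in\Omega}\tau(f(x))<\inf_{y\in Q}\tau(y)\quad\text{for all }\tau\in\Lambda.\tag{4}$$

*Then every $t\ge0$ is stable and satisfies $B(t)\ne\emptyset$.*

*Proof* Let $\varphi(x)\ge0$. Then $f(x)\in\operatorname{cl}Q$, so (4) gives $\min_{z\in\Omega}\tau(f(z)-f(x))<0$ for every $\tau\in\Lambda$. By $(\mathcal H3)$, each $\tau\circ f$ is quasiconvex. Lemma 2.2 therefore provides $z\in\Omega$ with $\chi(f(z)-f(x))<0$. For $\lambda\in\,]0,1[$, assumption $(\mathcal H3)$ and (3) give some $\mu>0$ with

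$$\varphi((1-\lambda)x+\lambda z)\le\varphi(x)+\mu\chi(f(z)-f(x))<\varphi(x).$$

Thus all local minimum values of $\varphi$, including $\min\varphi$, are negative. Apply Theorem 3.1. □

**Remark 3.1** For $\Sigma=\Omega\times\Theta$, condition (4) says that the strict solution sets $\widehat E(\tau,\gamma)$ in the proof of [1, Theorem 4.2] are nonempty. That proof selects a point from these sets without assuming that one exists. Condition (4) is automatic if $\Sigma=\Omega\times\{\theta_0\}$ and $D=d_0+K$ with $d_0\in\operatorname{int}K$.

By Remark 2.1, Corollary 3.1 gives the conclusions of [1, Theorems 4.3, 4.4, 5.1 and 5.2] at every parameter where (4) holds. It needs neither near subconvexlikeness nor a compact base. The latter forces $\dim\mathbb Y<\infty$, because $K$ is solid.

All our examples come from one model. Let $\Omega\subset\mathbb R^n$ be compact and convex, and take

$$\mathbb Y=\mathbb R^m,\quad K=\mathbb R^m_+,\quad e=(1,\dots,1),\quad\Theta=[0,1],\quad\theta_0=0,\quad\Sigma=\Omega\times\Theta.$$

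Let $A:\mathbb R^n\to\mathbb R^m$ be linear, and let $q_1,q_2:\Omega\to\mathbb R$ be continuous with

$$\min_i\,(A(x-x'))_i\le-|q_2(x)-q_2(x')|\quad\text{for all }x,x'\in\Omega.\tag{5}$$

Put $\psi:=q_1-q_2$, $b:=1+\max|\psi|$ and $D:=be+K$. For $|\gamma|\le1/2$, define

$$\zeta_\gamma(x,\theta):=Ax+\max\{q_1(x)+b(1-2\theta),\ q_2(x)+\gamma\}\,e.\tag{6}$$

If $q_1$ and $q_2$ are convex, then (6) is $K$-convex jointly in $(x,\theta,\gamma)$, and each $\zeta_\gamma$ satisfies $(\mathcal H4)$.

**Lemma 3.2** *In the model (6), we have $B_{\zeta_\gamma}(t)=B_{\zeta_0}(t+\gamma)$ and*

$$\{\psi<t+\gamma\}\subseteq B_{\zeta_\gamma}(t)\subseteq\{\psi\le t+\gamma\}.$$

*Proof* The maximum in (6) is attained by its first term at $\theta=0$ and by its second at $\theta=1$. Hence $f(x)=Ax+(q_1(x)+b)e$ and

$$Q=\{Ax'+(q_2(x')+\gamma+b)e:x'\in\Omega\}+K.$$

This gives the first identity. By (5), the gap function is

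$$\sup_{x'\in\Omega}\Big[\min_i\,(A(x-x'))_i+q_1(x)-q_2(x')-\gamma\Big]=\psi(x)-\gamma.$$

Apply Lemma 3.1. □

The following example shows that unstable tolerances occur under the hypotheses of [1].

**Example 3.1** Take $n=1$, $m=2$, $\Omega=[0,3]$, $q_1=0$, $q_2(x)=\max\{1-x,x-3\}$, and $Ax=(ax,-ax)$ with $a\in\{1,2\}$. Then $D=(2,2)+\mathbb R^2_+$, and all hypotheses of [1, Theorems 4.3 and 5.1] hold.

Write $S(\gamma):=B_{\zeta_\gamma}(0)$. By Lemma 3.2, $0\in S(\gamma)$ for all $\gamma$, and $S(0)\subseteq[0,1]\cup\{3\}$. Also, $S(\gamma)\subseteq[0,1]$ for $\gamma<0$, and $3\in S(\gamma)$ for $\gamma>0$. At $\gamma=0$,

$$Q-f(3)=\{(av,-av)+\max\{-2-v,v\}e:v\in[-3,0]\}+K.$$

If $a=2$, this set lies in $\{y:y_1+3y_2\ge0\}$. Hence $3\in S(0)$, and $S$ is not lower semicontinuous at $0$.

If $a=1$, it contains $(-2,0)$. Hence $3\notin S(0)$, so $S$ is not Hausdorff upper semicontinuous at $0$ and the problem is not Hausdorff well-posed.

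## 4 Hölder and Lipschitz Stability at Almost Every Tolerance

We first give a rate that requires nothing of $\zeta$. Let $\mathcal N(r)$ be the least number of sets of diameter at most $r$ that cover $\Omega$.

**Theorem 4.1** *Let $h:\,]0,1]\to\,]0,\infty[$ be nondecreasing.*

(a) *If $\Omega$ is totally bounded and $\int_0^1\mathcal N(h(\delta))\,d\delta<\infty$, then for almost every $t$ we have $\omega(t,\delta)\le h(\delta)$ for all sufficiently small $\delta$.*

(b) *If $\dim\mathbb X=n$ and $\int_0^1h(\delta)^{-n}d\delta<\infty$, then $\omega(t,\delta)=o(h(\delta))$ for almost every $t$. In particular, for $\beta>1/n$ and almost every $t$,*

$$\omega(t,\delta)=o\big(\delta^{1/n}\log^\beta(1/\delta)\big).$$

*Proof* Cover $\Omega$ by $\mathcal N(r)$ sets $U_i$ of diameter at most $r$, and put

$$t_i:=\inf\{s:B(s)\cap U_i\ne\emptyset\}\in[-\infty,+\infty].$$

Suppose that $|t-t_i|>\delta$ for all $i$. If $x\in B(t+\delta)\cap U_i$, then $t_i\le t+\delta$, and so $t_i<t-\delta$. Thus $B(t-\delta)$ meets $U_i$. By (1), $\omega(t,\delta)\le r$. Consequently,

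$$|\{t:\omega(t,\delta)>r\}|\le2\delta\,\mathcal N(r).$$

The sets $E_j:=\{t:\omega(t,2^{-j})>h(2^{-j-1})\}$ therefore satisfy

$$|E_j|\le8\int_{2^{-j-2}}^{2^{-j-1}}\mathcal N(h(\delta))\,d\delta.$$

By the Borel–Cantelli lemma, almost every $t$ lies in only finitely many $E_j$. If $t\notin E_j$ and $2^{-j-1}\le\delta\le2^{-j}$, then $\omega(t,\delta)\le h(\delta)$. This proves (a).

In dimension $n$, we have $\mathcal N(r)\le C(1+r^{-n})$ for some constant $C$. Statement (b) follows by applying (a) to $h/\nu$ for each $\nu\in\mathbb N$. □

For convex problems with few criteria or few variables, the rate becomes linear.

**Theorem 4.2** *Let $\dim\mathbb Y=m<\infty$, and assume $(\mathcal H1)$, $(\mathcal H4)$ and one of the following conditions:*

(i) *$m\le3$;*

(ii) *$\dim\mathbb X\le2$ and $f$ is Lipschitz.*

*Then there is a compact set $T\subset\mathbb R$ of measure zero with the following property. For each $t\notin T$, there are $L,\rho>0$ such that*

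$$H(B_\xi(s),B_{\xi'}(s'))\le L\big(2\|\xi-\xi'\|_e+|s-s'|\big)\tag{7}$$

*whenever $\xi$ satisfies $(\mathcal H4)$, $2\|\xi-\zeta\|_e+|s-t|\le\rho$ and $2\|\xi'-\zeta\|_e+|s'-t|\le\rho$. In particular, $\omega_\zeta(t,\delta)\le L\delta$ for $\delta\le\rho$.*

*Proof* The function $g$ is finite and concave, so its superdifferential

$$\partial g(y):=\{\tau\in\mathbb Y^*:g(y')\le g(y)+\tau(y'-y)\text{ for all }y'\}$$

is nonempty. It lies in $\Lambda$, because $g$ is nondecreasing and $g(y+se)=g(y)+s$. Put $P:=\operatorname{cl}f(\Omega)$ and

$$\mathcal C:=\{(y,\tau)\in P\times\Lambda:\tau\in\partial g(y),\ \tau(y)=\min_P\tau\},\qquad T:=\{g(y):(y,\tau)\in\mathcal C\}.$$

Both $\mathcal C$ and $T$ are compact.

*Step 1: $T$ has measure zero.* Let $(y,\tau),(y',\tau')\in\mathcal C$. We have $g(y')-g(y)\le\tau(y'-y)$ and $\tau'(y'-y)\le0$. Combining these inequalities and exchanging the two pairs, we get

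$$|g(y')-g(y)|\le(\tau-\tau')(y'-y).\tag{8}$$

We now attach to each $(y,\tau)\in\mathcal C$ two vectors $u,p$ in a fixed Euclidean space of dimension at most two, so that

$$(\tau-\tau')(y'-y)\le\langle p'-p,u'-u\rangle.\tag{9}$$

In case (i), identify $\mathbb Y$ with $\mathbb R^{m-1}\times\mathbb R$ in such a way that $e=(0,1)$. Write $y=(u,s)$ and $\tau=(-p,1)$. Then (9) holds with equality.

In case (ii), identify $\mathbb X$ with a Euclidean space, and extend $f$ to a Lipschitz $K$-convex map on $\operatorname{cl}\Omega$. Then $P=f(\operatorname{cl}\Omega)$. Since $K$ is closed and pointed, $K^*$ has interior points, so there is $\bar\tau$ with $\bar\tau-\Lambda\subseteq K^*$. Given $(y,\tau)\in\mathcal C$, choose $u\in\operatorname{cl}\Omega$ with $f(u)=y$. The function $(\bar\tau-\tau)\circ f$ is convex and Lipschitz on $\operatorname{cl}\Omega$, so it has a subgradient $p$ at $u$. Adding the inequalities

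$$(\bar\tau-\tau)(y'-y)\ge\langle p,u'-u\rangle,\qquad(\bar\tau-\tau')(y-y')\ge\langle p',u-u'\rangle$$

gives (9).

In both cases, (8) and (9) imply

$$|g(y')-g(y)|\le\tfrac14|(u'+p')-(u+p)|^2.$$

Hence $g(y)$ is a function of $u+p$ to which Lemma 2.3 applies, and $|T|=0$.

*Step 2: Uniform descent.* Fix $t\notin T$. Let $f_\xi,g_\xi,\varphi_\xi$ be the functions associated with an objective $\xi$. If $\|\xi-\zeta\|_e<\infty$, then $\xi$ satisfies $(\mathcal H1)$, and $|g_\xi-g|\le\|\xi-\zeta\|_e$ on $\mathbb Y$.

We claim that some $c>0$ has the following property. If $\xi$ satisfies $(\mathcal H4)$, $\|\xi-\zeta\|_e\le c$, $|\varphi_\xi(x)-t|\le c$ and $\tau\in\partial g_\xi(f_\xi(x))$, then there is $z\in\Omega$ with

$$\tau(f_\xi(z))\le\tau(f_\xi(x))-c.\tag{10}$$

Otherwise, take $\xi_i,x_i,\tau_i$ that violate this property for $c=1/i$. Along a subsequence, $f(x_i)\to y\in P$ and $\tau_i\to\tau\in\Lambda$. Moreover, $f_{\xi_i}\to f$ and $g_{\xi_i}\to g$ uniformly. In the limit, $g(y)=t$, $\tau\in\partial g(y)$ and $\tau(f(z))\ge\tau(y)$ for all $z\in\Omega$. This means that $t\in T$, a contradiction.

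*Step 3: The estimate.* Let $\xi$ satisfy $(\mathcal H4)$ and $\|\xi-\zeta\|_e\le c$. Take $s_1<s_2$ in $[t-c,t+c]$ with $s_2-s_1<c$, and let $x\in B_\xi(s_2)\setminus B_\xi(s_1)$. By Lemma 3.1, $s_1\le\varphi_\xi(x)\le s_2$.

Choose $\tau\in\partial g_\xi(f_\xi(x))$ and $z$ as in (10), and put $x_\lambda:=(1-\lambda)x+\lambda z$. For $(s_2-s_1)/c<\lambda\le1$, the convexity of $\tau\circ f_\xi$ gives

$$\varphi_\xi(x_\lambda)\le\varphi_\xi(x)+\tau(f_\xi(x_\lambda)-f_\xi(x))\le s_2-\lambda c<s_1.$$

Thus $x_\lambda\in B_\xi(s_1)$. With $L:=(1+\operatorname{diam}\Omega)/c$, we obtain

$$\operatorname{ex}(B_\xi(s_2),B_\xi(s_1))\le L(s_2-s_1).$$

Finally, let $\rho:=c/3$ and take $(\xi,s),(\xi',s')$ as in the statement. The number $\delta:=2\|\xi-\xi'\|_e+|s-s'|$ is at most $2c/3$, and $s\pm\delta\in[t-c,t+c]$. By (1), $\omega_\xi(s,\delta)\le L\delta$, which gives (7). □

**Remark 4.1** Assumption $(\mathcal H4)$ is stronger than the generalized convexity used in [1]. In case (i), however, $\Omega$ need not be compact and $f$ need not be continuous. Since $\xi'$ is arbitrary in (7), nonconvex perturbations are allowed. If a family $\zeta_\gamma$ is Lipschitz in $\gamma$ for $\|\cdot\|_e$, satisfies $(\mathcal H4)$, and has $\zeta_{\gamma_0}=\zeta$, then $\gamma\mapsto B_{\zeta_\gamma}(t)$ is Lipschitz on a neighborhood of $\gamma_0$ for every $t\notin T$.

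## 5 Sharpness of the Stability Exponents

As soon as both dimension conditions of Theorem 4.2 fail, the exponent drops to that of Theorem 4.1.

**Theorem 5.1** *Let $n\ge3$ and $m\ge4$. There is a model (6) on $\Omega=[0,1]^n$, Lipschitz and $K$-convex jointly in $(x,\theta,\gamma)$, such that for every $t\in\,]0,1[$ we have $B_{\zeta_0}(t)\neq\emptyset$ and*

$$\limsup_{\delta\downarrow0}\frac{H(B_{\zeta_\delta}(t),B_{\zeta_0}(t))}{\delta^{1/n}\log^{-7}(1/\delta)}>0.$$

*Proof* Write $x=(u,w)\in\mathbb R^3\times\mathbb R^{n-3}$, where $w$ is absent if $n=3$. Put $M:=2^{13}$.

*Step 1: A Cantor set.* Let $N_1\ge\max\{32,n\}$ be a power of two, and define

$$N_{k+1}:=2^{N_k},\quad L_k:=N_k-5\log_2N_k,\quad J_k:=3N_k+(n-3)L_k,\quad s_k:=\frac{2^{-L_k}}{N_k}=N_k^42^{-N_k}.$$

The $L_k$ are positive integers, and $J_k\le nN_k\le N_{k+1}$. For $\sigma\in\{0,1\}^{\mathbb N}$, put

$$v(\sigma):=\sum_{j\ge1}\sigma_j2^{-j},\qquad u_i(\sigma):=\sum_{l\ge1}\sigma_{3(l-1)+i}\frac{2^{-l}}l\quad(1\le i\le3),$$

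$$w_i(\sigma):=\sum_{k\ge1}\frac1{N_k}\sum_{l=1}^{L_k}\sigma_{3N_k+(i-1)L_k+l}\,2^{-l}\quad(1\le i\le n-3).$$

Then $z(\sigma):=(u(\sigma),w(\sigma))\in\Omega$. For $j\ge1$ and $l=\lceil j/3\rceil$, let $G_j:=2^{-l}/(l(l+1))$. The sequence $(G_j)$ is nonincreasing.

Suppose that $\sigma$ and $\sigma'$ first differ at the place $j$. Since $2^{-l}/l-\sum_{l'>l}2^{-l'}/l'\ge G_j$, we have

$$|v(\sigma)-v(\sigma')|\le2^{1-j},\qquad|u(\sigma)-u(\sigma')|\ge G_j.\tag{11}$$

Suppose in addition that $3N_k<j\le J_k$, $\sigma_j=1$ and $\sigma'_j=0$. Let $i(j):=\lceil(j-3N_k)/L_k\rceil$, so that the digit $j$ occurs in $w_{i(j)}$. Then

$$w_{i(j)}(\sigma)-w_{i(j)}(\sigma')\ge s_k/2.\tag{12}$$

Indeed, the blocks with index below $k$ cancel, and the block $k$ contributes at least $s_k$. The later blocks contribute at least $-2/N_{k+1}\ge-s_k/2$.

Next, $j\ge3l-2$ gives $2^{1-j}\le32\,l^42^{-l}G_j^2$. The sequence $l^42^{-l}$ is bounded by $32$ and decreases for $l\ge6$. Therefore

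$$2^{1-j}\le\tfrac18MG_j^2\ \text{ for all }j,\qquad2^{1-j}\le\tfrac1{32}MG_j^2s_k\ \text{ for }j>3N_k.\tag{13}$$

*Step 2: The problem.* Define

$$q_1(x):=\sup_{\|p\|_\infty\le2M}\ \inf_\sigma\big[v(\sigma)+M|u(\sigma)|^2+\langle p,x-z(\sigma)\rangle\big],\qquad q_2(x):=M|u|^2,$$

$$Ax:=18M\,(u_1,u_2,u_3,-u_1-u_2-u_3,0,\dots,0)\in\mathbb R^m.$$

The function $q_1$ is a finite supremum of affine functions with bounded slopes, so it is convex and Lipschitz. The first four coordinates of $A(x-x')$ sum to zero, so one of them is at most $-6M\|u-u'\|_\infty$. Since $|q_2(x)-q_2(x')|\le6M\|u-u'\|_\infty$, condition (5) holds.

For $\psi=q_1-q_2$, the definition of $q_1$ gives $\psi(z(\sigma))\le v(\sigma)$. Choosing $p=(2Mu,p')$, we also get, for all $x\in\Omega$ and $\|p'\|_\infty\le2M$,

$$\psi(x)\ge\inf_\sigma\big[v(\sigma)+M|u(\sigma)-u|^2+\langle p',w-w(\sigma)\rangle\big].\tag{14}$$

*Step 3: Local minimizers.* Let $r_k:=G_{3N_k}/4$, so that $r_k\le s_k/4$. Let $\bar\sigma$ satisfy $\bar\sigma_j=0$ for all $j>J_k$, and put $\bar v:=v(\bar\sigma)$. We claim that

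$$\psi(x)\ge\bar v\quad\text{for all }x\in\Omega\text{ with }|x-z(\bar\sigma)|\le r_k.\tag{15}$$

Fix such an $x$. If $v(\sigma)+M|u(\sigma)-u|^2\ge\bar v$ for every $\sigma$, then (14) with $p'=0$ proves the claim.

Otherwise, choose $\sigma^*$ with $v(\sigma^*)+M|u(\sigma^*)-u|^2<\bar v$. Let $j$ be the first place where $\sigma^*$ and $\bar\sigma$ differ. Since $v(\sigma^*)<\bar v$, we have $\bar\sigma_j=1$ and $\sigma_j^*=0$, and hence $j\le J_k$. By (11) and (13), $M|u(\sigma^*)-u|^2<MG_j^2/8$, so

$$|u(\sigma^*)-u|<G_j/2.\tag{16}$$

Using (11) again, we find $G_j<G_j/2+r_k$. Thus $G_j<G_{3N_k}$, which forces $j>3N_k$. For $n=3$ this contradicts $j\le J_k$, and the claim is proved.

Let $n\ge4$, $i:=i(j)$ and $\mu:=MG_j^2/8$. Take for $p'$ the $i$th unit vector multiplied by $\mu$. We bound the bracket in (14) for an arbitrary $\sigma$.

Suppose first that $\sigma$ agrees with $\sigma^*$ in the first $j$ places. Then $\sigma$ and $\bar\sigma$ first differ at $j$. By (12), $w_i-w_i(\sigma)\ge s_k/2-r_k\ge s_k/4$. By (11) and (13), the bracket is at least

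$$\bar v-2^{1-j}+\mu s_k/4\ge\bar v.$$

Suppose now that $\sigma$ first differs from $\sigma^*$ at a place $j'\le j$. Then $\sigma$ agrees with $\bar\sigma$ before $j'$, so $v(\sigma)\ge\bar v-2^{1-j'}\ge\bar v-MG_{j'}^2/8$. By (11) and (16), $|u(\sigma)-u|\ge G_{j'}/2$. Finally, $\mu(w_i-w_i(\sigma))\ge-\mu\ge-MG_{j'}^2/8$. The bracket is therefore at least

$$\bar v+MG_{j'}^2\big(-\tfrac18+\tfrac14-\tfrac18\big)=\bar v.$$

This proves (15).

*Step 4: Conclusion.* Let $t\in\,]0,1[$ and $\delta_k:=2^{-J_k}$. Since $\psi(0)\le0$, the set $B_{\zeta_0}(t)$ is nonempty. For large $k$, there is $\bar\sigma$ as in Step 3 with $t<\bar v\le t+\delta_k$. By Lemma 3.2 and (15),

$$z(\bar\sigma)\in B_{\zeta_{2\delta_k}}(t),\qquad\operatorname{dist}(z(\bar\sigma),B_{\zeta_0}(t))\ge r_k.$$

Since $J_k\ge nL_k$, we have $\delta_k^{1/n}\le N_k^52^{-N_k}$. Also $N_k\le J_k=\log_2(1/\delta_k)$. Hence

$$r_k\ge\frac{2^{-N_k}}{8N_k^2}\ge\frac{\delta_k^{1/n}}{8\log_2^7(1/\delta_k)}.$$

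Taking $\delta=2\delta_k$ completes the proof. □

Without convexity, the integral test of Theorem 4.1(b) is exact, even for one criterion.

**Theorem 5.2** *Let $n\ge1$, and let $h:\,]0,1]\to\,]0,\infty[$ be nondecreasing with $\int_0^1h(\delta)^{-n}d\delta=\infty$. There is a continuous model (6) on $\Omega=[0,1]^n$ with $m=1$ such that, for every $t\in[0,1]$, we have $B_{\zeta_0}(t)\ne\emptyset$ and*

$$\limsup_{\delta\downarrow0}\frac{H(B_{\zeta_\delta}(t),B_{\zeta_0}(t))}{h(\delta)}=\infty.$$

*Proof* We take $A=0$, $q_2=0$ and $q_1=\psi$, where $\psi$ is to be found in the open set

$$\mathcal U:=\{\psi\in C(\Omega):\min\psi<0,\ \max\psi>1\}.$$

For $\nu\ge2$, let $\mathcal G_\nu$ consist of those $\psi\in\mathcal U$ with the following property. For each $t\in[0,1]$, there are $\delta\in\,]0,1/\nu[$ and $x\in\Omega$ such that $\psi(x)<t+\delta$, and $\psi>t$ at all points of $\Omega$ within distance $\nu h(\delta)$ of $x$.

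By Lemma 3.2, any $\psi\in\bigcap_\nu\mathcal G_\nu$ has the required properties. For fixed $(x,\delta)$, the two conditions are open in $(\psi,t)$. As $[0,1]$ is compact, $\mathcal G_\nu$ is open. By Baire's theorem, it remains to prove that $\mathcal G_\nu$ is dense in $\mathcal U$.

Let $\psi_0\in\mathcal U$, and let $\varepsilon$ be the reciprocal of a large integer. For $a\in\{0,\varepsilon,2\varepsilon,\dots,1\}$, the sets $V_a:=\{|\psi_0-a|<\varepsilon/2\}$ are nonempty, relatively open and disjoint. Choose a closed cube $U_a\subset V_a$ for each $a$, and list its dyadic grid points $x_{a,1},x_{a,2},\dots$ generation by generation. For a small $c>0$, every point of $\Omega$ within distance $2c$ of $U_a$ lies in $V_a$, and

$$|x_{a,i}-x_{a,j}|\ge2cj^{-1/n}\quad\text{for }i<j.$$

The divergence of the integral gives $h(0+)=0$. Thus the numbers

$$\delta_j:=\tfrac12\sup\{\delta\in\,]0,1/\nu[\,:\nu h(\delta)\le cj^{-1/n}\}$$

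are positive and satisfy $\nu h(\delta_j)\le cj^{-1/n}$. Moreover,

$$2\sum_j\delta_j=\int_0^{1/\nu}\Big\lfloor\Big(\frac c{\nu h(\delta)}\Big)^n\Big\rfloor d\delta=\infty.$$

Put $\beta_0:=0$ and $\beta_j:=\min\{\varepsilon,(\delta_1+\dots+\delta_j)/2\}$. Choose $J$ with $\beta_J=\varepsilon$ and $R$ with $RcJ^{-1/n}>\max\psi_0$. Define

$$\psi(x):=\min\Big\{\psi_0(x)+2\varepsilon,\ \min_{a,\ 1\le j\le J}\big[a+\beta_j+R|x-x_{a,j}|\big]\Big\}.$$

Each bracket exceeds $\psi_0(x)-\varepsilon$. Indeed, either $|x-x_{a,j}|\le c$ and $x\in V_a$, or the bracket exceeds $Rc$. Hence $|\psi-\psi_0|\le2\varepsilon$, and $\psi\in\mathcal U$ if $\varepsilon$ is small.

Given $t\in[0,1]$, choose $a$ and $j\le J$ with $a+\beta_{j-1}\le t<a+\beta_j$. Then $\psi(x_{a,j})\le a+\beta_j<t+\delta_j$. Let $x\in\Omega$ satisfy $|x-x_{a,j}|\le cj^{-1/n}$. We have $\psi_0(x)+2\varepsilon>a+\varepsilon>t$, and the brackets with indices $(a,i)$, $i\ge j$, exceed $t$. Every other center is at distance at least $cJ^{-1/n}$ from $x$, so its bracket exceeds $1$. Hence $\psi(x)>t$, and $\psi\in\mathcal G_\nu$. □

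The results of Sects. 4 and 5 combine as follows.

**Corollary 5.1** *Consider all problems with $\dim\mathbb X=n\ge1$ and $\dim\mathbb Y=m\ge1$ that satisfy $(\mathcal H1)$ and $(\mathcal H4)$ and have a Lipschitz nominal objective. Let $\alpha(n,m)$ be the supremum of all $\alpha$ such that each of these problems satisfies $\omega(t,\delta)=O(\delta^\alpha)$ for almost every $t$. Then*

$$\alpha(n,m)=\begin{cases}1&\text{if }n\le2\text{ or }m\le3,\\[2pt]1/n&\text{if }n\ge3\text{ and }m\ge4.\end{cases}$$

*Proof* The lower bounds are Theorems 4.2 and 4.1(b). In the model (6), Lemma 3.2 gives $H(B_{\zeta_\delta}(t),B_{\zeta_0}(t))\le\omega_{\zeta_0}(t,\delta)$, so Theorem 5.1 yields the upper bound $1/n$. For the upper bound $1$, take $\Omega=[0,1]^n$, $A=0$, $q_2=0$ and $q_1(x)=x_1$. Then $\omega_{\zeta_0}(t,\delta)\ge\delta$ for $t\in\,]0,1[$ and small $\delta$. □

## 6 Conclusions

Under $(\mathcal H1)$ and $(\mathcal H2)$, the unstable tolerances of the robust Benson efficient solution map are exactly the local minimum values of the gap function. Example 3.1 shows that such values occur even for piecewise linear convex data, so they must be excluded from any general stability theorem. At almost every tolerance, we obtained the exact integral test for arbitrary problems with a bounded feasible set in $\mathbb R^n$, and the exact exponent for the convex class of Corollary 5.1.

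Two questions remain open. For convex problems with $n\ge3$ and $m\ge4$, the bounds of Theorems 4.1 and 5.1 differ by a power of $\log(1/\delta)$. We also have not determined the best exponent for $m\le3$ when $K$-convexity is weakened to natural quasiconvexity.
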